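# The barrier property decides polynomiality in a class of parametric kernel functions for infeasible interior point methods with a two-sided ratio test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infeasible interior point method for linear optimization whose direction comes from the kernel function with $\psi'(t)=t^p-t^{-q}$, where $0\le p\le1$ and $1-p\le q\le3$. The method starts from a multiple of the all-one vector that dominates an optimal solution. It uses a fixed update parameter $\theta\le1/8$, no centering steps and no neighborhood. The common primal-dual step length is given by a ratio test under which no variable may more than double. We prove that the iteration complexity is polynomial if and only if $\psi$ is infinite at zero, that is, $q\ge1$. In that case, which includes the classical Newton direction, $\mathcal O(n)$ iterations per digit of accuracy suffice. For every $q<1$ there are problems of polynomial encoding length that require at least $2^{n^{c_0}}$ iterations, for a constant $c_0>0$. For $\psi(t)=(t-1)^2/2$ the lower bound also holds for the plain fraction-to-the-boundary rule.

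**Keywords.** Linear programming, Infeasible interior-point method, Kernel function, Ratio test, Polynomial complexity, Lower bound

## 1. Introduction

We are concerned with the standard pair of linear optimization problems

$$(\mathrm P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad\qquad(\mathrm D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

Infeasible interior point methods (IIPMs) start from positive vectors that need not satisfy the equations. Their convergence [7] and their polynomial bounds [17], [11], [12] were obtained by letting a neighborhood or a potential function control the step. Roos [15] used full Newton steps, an update parameter of order $1/n$, and centering steps.

Later papers changed the search direction in his method [8], [6]. In particular, Bouali [5] introduced the kernel functions with $\psi_p'(t)=t^p-t^{p-1}$, $0\le p\le1$. In these analyses the direction affects only the constant in the iteration bound. For feasible large-update methods the kernel affects the power of $n$ in the bound [14], [3], but even a kernel that is finite at zero can give a polynomial method [2].

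Implementations usually take the step length from a ratio test [9]. The experiments in [5] also point to long steps: they report between 8 and 120 iterations, with a strong and irregular dependence on $p$. This raises the question of how much the kernel can matter when nothing else keeps the iterates centered.

We show that it can decide whether the method is polynomial. We take the kernels with

$$\psi'(t)=t^p-t^{-q},\qquad 0\le p\le1,\quad 1-p\le q\le3, \tag{1}$$

and the feasibility direction of [5], with a fixed $\theta\le1/8$. We keep the usual assumption that the starting point dominates an optimal solution. A typical step goes a fixed fraction of the way to the boundary, say $0.9995$, and is shortened if some variable would more than double.

* If $q\ge1$, the method needs $\mathcal O(n)$ iterations per digit (Theorem 12). This is the order obtained in [11], [15], [5], now without any test of centrality. Smaller bounds are known for other algorithms, such as those based on a self-dual embedding [16].
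* If $q<1$, the method can need $2^{n^{c_0}}$ iterations to reduce the residuals by a factor $64$, on rational problems of encoding length polynomial in $n$ (Theorem 13).

Within the class of [5], the method is therefore polynomial for $p=0$ and for no $p\in(0,1]$. This does not conflict with the bound in [5], which concerns small updates with centering steps. The step rule of the code tested there is not specified, and we make no claim about that code.

To our knowledge, no superpolynomial separation between kernel directions was known. The exponential lower bound of Allamigeon et al. [1] is of a different kind, since it uses data of exponential length to make the central path itself hard to follow. Our problems are solved in $\mathcal O(n\log(n/\varepsilon))$ iterations by the classical direction, with the same starting point and step rule. That long steps can defeat a method with no centering at all is known from affine scaling [10]. The last part of our construction uses repeated folding by absolute values, as in [4], to produce an exponentially long parametric path of the kind found by Murty [13]. The new part forces the algorithm, from a perfectly centered start, to come exponentially close to such a path.

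Section 2 describes the algorithm. Sections 3 and 4 analyze its steps for $q\ge1$ and for $q<1$. Section 5 derives the iteration bounds, and Section 6 concludes.

## 2. Infeasible Newton step based on a kernel function

Products, quotients and powers of vectors are componentwise, and $e$ is the all-one vector. We write $[r]_+=\max\{r,0\}$ and $i\wedge k=\min\{i,k\}$.

### 2.1. Perturbed Problems

As in [15] and [5], we assume that some optimal solution $(x^*,y^*,s^*)$ satisfies

$$\|x^*+s^*\|_\infty\le\zeta, \tag{2}$$

and we start from $x^0=s^0=\zeta e$, $y^0=0$. Let $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. For $0<\nu\le1$, the perturbed problems $(\mathrm P_\nu)$ and $(\mathrm D_\nu)$ have the constraints

$$Ax=b-\nu r_b^0,\quad x\ge0,\qquad\qquad A^Ty+s=c-\nu r_c^0,\quad s\ge0 .$$

For a strictly feasible triple of these problems we put $\mu=\nu\zeta^2$ and $v=\sqrt{xs/\mu}$. Initially $\nu=1$ and $v=e$.

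### 2.2. The search direction

The kernel function defined by (1) is

$$\psi(t)=\frac{t^{1+p}-1}{1+p}+\frac{t^{1-q}-1}{q-1},$$

where the second term means $-\log t$ if $q=1$. It tends to infinity at zero exactly when $q\ge1$. The kernels with $q\ge1$ appear in [3], those with $p+q=1$ form the class of [5], and $p=q=1$ gives the logarithmic kernel.

For $0<\theta\le1/8$, the search direction is the unique solution of

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{3}$$

A step of length $\alpha$ gives a triple $(x^+,y^+,s^+)$ that satisfies the equations for $\nu^+=(1-\alpha\theta)\nu$. Its *relative changes* are

$$\xi=\alpha\Delta x/x,\qquad\eta=\alpha\Delta s/s .$$

By (3),

$$a:=\xi+\eta=\alpha\,(v^{-1-q}-v^{p-1}),\qquad (v^+)^2=\frac{v^2R}{1-\alpha\theta},\quad\text{where } R:=(e+\xi)(e+\eta). \tag{4}$$

### 2.3. Description of the Algorithm

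**Definition 1.** *Let $0<\gamma\le1/2$. A step length $\alpha\in(0,1]$ is admissible if*

(S1) $\gamma x\le x^+\le2x$ *and* $\gamma s\le s^+\le2s$;

(S2) $\alpha=1$ *or* $\max\{\|\xi\|_\infty,\|\eta\|_\infty\}\ge\gamma$.

For example, fix $\chi\in(0,1)$. Let $\alpha_{\max}$ be the step to the boundary of the orthant, and let $\alpha_{\rm dbl}$ be the step at which the first variable doubles. Then

$$\alpha=\min\{1,\ \chi\alpha_{\max},\ \alpha_{\rm dbl}\}$$

is admissible with $\gamma=\min\{\chi,1-\chi\}$. Both of our bounds hold for every sequence of admissible step lengths.

> **Algorithm 1**
>
> **Input:** kernel parameters $p,q$; bound $\zeta$; accuracy $\varepsilon>0$; $\theta\in(0,1/8]$; $\gamma\in(0,1/2]$.
>
> Set $x:=\zeta e$, $y:=0$, $s:=\zeta e$, $\nu:=1$.
>
> **while** $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}\ge\varepsilon$ **do**
> 1. solve (3) and choose an admissible $\alpha$;
> 2. $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$;
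> 3. $\nu:=(1-\alpha\theta)\nu$.
>
> **end while**

The *trajectory* is the polygonal curve through the iterates, parametrized by $\nu$. Shortening a step preserves (S1). Hence every estimate proved from (S1) alone also holds for an initial part of a step.

### 2.4. Some technical lemmas

**Lemma 2.** *Along the trajectory one has $v\le2e$.*

*Proof.* We use induction and omit the coordinate index. By (4) it suffices to show that $v\sqrt R\le2\sqrt{1-\alpha\theta}$. The right side exceeds $1.87$. If $v\le0.9$, then (S1) gives $v\sqrt R\le1.8$. For the other cases we use the arithmetic-geometric mean inequality:

$$v\sqrt R\le v\left(1+\frac a2\right)=v+\frac\alpha2\,(v^{-q}-v^p). \tag{5}$$

For $0.9\le v\le1$ this is less than $1.3$. For $1\le v\le2$, the condition $p+q\ge1$ gives $v^p-v^{-q}\ge1-1/v$. The function $v-\frac\alpha2(1-1/v)$ increases on $[1,2]$. Therefore $v\sqrt R\le2-\alpha/4\le2\sqrt{1-\alpha\theta}$. ∎

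Put $\bar x=\zeta e-x^*$, $\bar s=\zeta e-s^*$ and

$$\ell=(\bar s^Tx+\bar x^Ts)/\zeta^2 .$$

The first estimate below is standard [11], [15]. The second shows that the second-order terms, suitably weighted, telescope over the iterations.

**Lemma 3.** *One has $0\le\ell\le\|v\|^2+n$. Moreover, every step satisfies*

$$\frac1\alpha\sum_{i=1}^nv_i^2\xi_i\eta_i\ \ge\ -\theta(\ell^+-\ell)-\alpha\theta^2n. \tag{6}$$

*Proof.* By (2), the entries of $\bar x$ and $\bar s$ lie in $[0,\zeta]$. So $0\le\ell\le e^T(x+s)/\zeta$.

The vectors $\tilde x=(1-\nu)x^*+\nu\zeta e$ and $\tilde s=(1-\nu)s^*+\nu\zeta e$ are feasible for the perturbed problems. Hence $(x-\tilde x)^T(s-\tilde s)=0$, and

$$\nu\zeta\,e^T(x+s)\le\tilde s^Tx+\tilde x^Ts=x^Ts+\tilde x^T\tilde s\le\nu\zeta^2(\|v\|^2+n).$$

This proves the first statement.

Next, $\Delta x+\theta\nu\bar x$ lies in the null space of $A$, and $\Delta s+\theta\nu\bar s$ lies in its row space. Thus

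$$\Delta x^T\Delta s=-\theta\nu(\bar s^T\Delta x+\bar x^T\Delta s)-\theta^2\nu^2\bar x^T\bar s .$$

Multiplication by $\alpha/\mu$ gives (6). ∎

## 3. Analysis of the step for barrier kernels

In this section $1\le q\le3$. We use the function

$$\varphi(t)=\int_t^2r^{-q}\,dr,$$

which is decreasing, and nonnegative on $(0,2]$. The sum $\sum_i\varphi(v_i)$ may increase in a step. The next lemma shows that the terms in (6) pay for this increase.

**Lemma 4.** *There is an absolute constant $C$ such that, in every step and for every $i$,*

$$\varphi(v_i^+)-\varphi(v_i)+\frac{v_i^2\xi_i\eta_i}{2\alpha}\ \le\ \frac{C\alpha}{\gamma^4}-\frac1{24}\max\{|\xi_i|,|\eta_i|\}. \tag{7}$$

*Proof.* We omit the index and put $\varrho=\max\{|\xi|,|\eta|\}$ and $\hat a=\alpha v^{-1-q}$. Since $v^+\ge v\sqrt R$ and $q\le3$,

$$\varphi(v^+)-\varphi(v)\le v^{1-q}\int_{\sqrt R}^1r^{-q}\,dr\le\frac{v^{1-q}}2\left(\frac1R-1\right).$$

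So the left side of (7) is at most $\frac12v^{1-q}B$, where

$$B=\frac1R-1+\frac{\xi\eta}{\hat a}.$$

*Case 1: $v\le1/4$.* Here $\frac34\hat a\le a\le\hat a$, and in particular $a>0$.

If $\xi\eta\ge0$, then $R\ge1+a$, $\xi\eta\le a^2/4$ and $\varrho\le a\le2$. Therefore

$$B\le-\frac a{1+a}+\frac a4\le-\frac{\varrho}{12}.$$

If $\xi\eta<0$, we may assume $\xi<0<\eta=\varrho\le1$. Then $R\le2$ and $R-2a=(1-\xi)(1-\eta)\ge0$. Hence

$$B=\frac{|\xi\eta|-a}R-\frac{|\xi\eta|}{\hat a}\le-\frac{|\xi\eta|}{4a}-\frac a2\le-\frac{|\xi|+a}4=-\frac\varrho4,$$

where we used $a\le\eta$.

Since $q\ge1$, we have $v^{1-q}\ge1$, and (7) follows.

*Case 2: $1/4<v\le2$.* Here $v^{1-q}\le16$, $|a|\le256\alpha$ and $R\ge\gamma^2$. Put $r=\sqrt{[-\xi\eta]_+}\le1$. Then

$$\varrho\le|a|+r,\qquad\frac1R-1\le\frac{|a|+r}{\gamma^2},\qquad\frac{v^2\xi\eta}{2\alpha}\le\frac{a^2}{2\alpha}-\frac{r^2}{32\alpha}.$$

The left side of (7), increased by $\varrho/24$, is thus at most

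$$\frac{9|a|}{\gamma^2}+\frac{a^2}{2\alpha}+\left(\frac{9r}{\gamma^2}-\frac{r^2}{32\alpha}\right).$$

The expression in parentheses is at most $648\alpha/\gamma^4$, which completes the proof. ∎

## 4. Analysis of the step for finite kernels

In this section $0\le q<1$. We measure the centrality of the $i$th complementary pair by

$$z_i=v_i^{1+q}.$$

We first show that $z_i$ grows at most linearly in the accumulated step length. A product $x_is_i$ of size $w$ therefore needs a change in $\nu$ of order $w^{(1+q)/2}$ to recover. On the other hand, products of size $w$ force the trajectory to follow features of the perturbed problems down to the much smaller scale $w$. We use such features to make the products smaller still, and we repeat this.

### 4.1. Slow recovery of centrality

**Lemma 5.** *In every step, $-\alpha\le a_i\le\alpha/z_i$. If $z_i\le1/4$, then also $a_i\ge\alpha/(2z_i)$. Moreover,*

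$$z_i^+\le\left(1-\tfrac12\xi_i^2\right)z_i+3\alpha. \tag{8}$$

*Proof.* The bounds on $a_i$ follow from (4), because $z_i\le1/4$ implies $v_i^{p+q}\le1/2$.

Let $\lambda=(1+q)/2\in[\frac12,1)$. Since $\xi_i\le1$,

$$R_i=1-\xi_i^2+a_i(1+\xi_i)\le1-\xi_i^2+2\alpha/z_i .$$

By concavity, $R_i^\lambda\le1-\xi_i^2/2+2\alpha/z_i$. Finally, (4) gives $(1-\alpha\theta)z_i^+\le z_iR_i^\lambda$, and $z_i^+\le4$ by Lemma 2. These inequalities yield (8). ∎

### 4.2. A family of problems

**Constants.** Define $\delta,\vartheta_0,\kappa>0$ by

$$1+4\delta=\frac2{1+q},\qquad\vartheta_0=\frac{\gamma^2}{2000},\qquad\left(\frac{\gamma^2}{32}\right)^{\kappa}=1-\frac{\vartheta_0^2}8 .$$

Choose $\sigma\in(1,2)$ so close to $1$ that $\sigma^3(1+3\delta)\le1+4\delta$ and $\sigma^{-2}+\kappa\delta>1$. For $k\ge-1$ put

$$\tau_k=2^{-\lceil k_0\sigma^k\rceil}.$$

We fix $k_0$ so large that $\tau_0\le1/64$, that $\tau_{k+1}\le\tau_k/10$ for all $k$, and that

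$$\tau_{k-2}^{1+4\delta}\le4\tau_{k+1}^{1+3\delta},\qquad4\tau_k^{\kappa\delta}\tau_{k-2}\le\tau_k\qquad(k\ge1). \tag{9}$$

This is possible by the two conditions on $\sigma$. Let $\Lambda=\max\{4/\tau_0,\,1152/\theta\}$.

The problems are indexed by an integer $K$, always assumed sufficiently large in terms of $q,\gamma,\theta$. In this section and in the proof of Theorem 13, the constants in $\mathcal O(\cdot)$ depend only on $q,\gamma,\theta$. Put

$$M=\left\lfloor\frac\delta5\log_2\frac1{\tau_K}\right\rfloor,\qquad N=K+M,\qquad\beta=\frac{16^{-K-1}}M,\qquad Q=128N\beta^{-4}.$$

Let $\omega$ be the largest power of two not exceeding $\tau_K^{2\delta}$. Note that $M=\Theta(\sigma^K)$ and $\tau_K^\delta\le\beta^4$.

**Gates.** We use the time variable $t=\nu-1/64$, which decreases along the trajectory. For $1\le j\le N$, *gate* $j$ consists of two variables $g_j,h_j\ge0$ and the equation $g_j-h_j=f_j$. With $g_0=0$ and $S=(g_{K-1}/16-g_K)/(16M)$, the *inputs* $f_j$ are

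$$\begin{aligned}
f_j&=16^{-j}(t-\tau_j)-g_{j-1}/8, &&1\le j\le K,\\
f_{K+1}&=S+\omega(2t-\tau_K),\\
f_{K+r}&=S+(g_{K+r-1}+h_{K+r-1})/16-32^{1-r}\omega\tau_K, &&2\le r\le M.
\end{aligned} \tag{10}$$

The first $K$ gates will destroy centrality. The last $M$ gates will then force a long path.

Write (10) as $f=d(\nu)+Gg+Hh$, with $d$ affine in $\nu$. The matrices $G$ and $H$ are strictly lower triangular, and

$$\text{all absolute row sums and column sums of }[\,G\ \ H\,]\text{ are at most }1/4. \tag{11}$$

Also $\|d(1)\|_\infty\le1/8$ and $\|d(0)\|_\infty\le1/512$.

Define $\rho\in\mathbb R^N$ by $e-\rho=d(1)+Ge+H\rho$. Induction and (11) give $1/2\le\rho_j\le3/2$.

**The problem $\mathrm{LO}_K$.** The variables are $x=(g,\,h/\rho,\,u)$ with $u\in\mathbb R^Q$, so that $n=2N+Q$. The cost vector is $c=0$, and the constraints are

$$g-h-Gg-Hh=d(0),\qquad\frac{e^T(g+h/\rho)}{2N}+\frac{e^Tu}Q=\frac1{32},\qquad x\ge0. \tag{12}$$

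The constraint matrix has full row rank.

Setting $g_j=[f_j]_+$ and $h_j=[-f_j]_+$ successively, at $\nu=0$, gives entries $g_j$ and $h_j/\rho_j$ of size at most $1/192$. Equal entries $u_l\in(0,1/32]$ complete them to a feasible $x^*$. Together with $y^*=0$ and $s^*=0$ this is an optimal solution. Hence (2) holds with $\zeta=1$.

At $x=e$ the left sides in (12) equal $d(1)$ and $2$. So $(\mathrm P_\nu)$ consists of the gate equations with inputs (10), together with

$$\frac{e^T(g+h/\rho)}{2N}+\frac{e^Tu}Q=2\nu+\frac{1-\nu}{32}. \tag{13}$$

We fix a run of Algorithm 1 on $\mathrm{LO}_K$ with $\zeta=1$ and $\varepsilon\le1$. The dual residual has norm $\nu\sqrt n$, so the run cannot stop while $t\ge0$. A run that never reaches $t<0$ is infinite. We therefore assume that $t<0$ is reached after finitely many steps.

By symmetry all $u_l$ remain equal. We write $u$ for their value and $u'$ for their dual slack. Write the other dual slacks as $g'$ and $\rho h'$, so that the complementary products are $g_jg_j'$ and $h_jh_j'$. If $-y$ and $-y_0$ denote the multipliers of (12), then $(\mathrm D_\nu)$ gives $u'=\nu+y_0/Q$ and

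$$g'=Je+y-G^Ty,\qquad h'=Je/\rho-y-H^Ty,\qquad J:=\nu+\frac Q{2N}(u'-\nu). \tag{14}$$

### 4.3. Bounds for the gate errors

The variables $u$ serve to make $J$ large without violating (2).

**Lemma 6.** *Along the trajectory, $uu'\ge\nu/5$. If $0\le t\le1/64$, then*

$$u'\ge2\nu,\qquad J\ge\frac{Qu'}{4N}\ge\beta^{-4}.$$

*Proof.* Put $\Gamma=\|v\|^2/n$ and $v_u^2=uu'/\nu$. We have $2N\le n/100$ and $v\le2e$. Hence $\Gamma\ge1/4$ implies $v_u^2\ge0.21$.

We prove $\Gamma\ge1/4$ by induction. By (4),

$$(1-\alpha\theta)\|v^+\|^2=\|v\|^2+\sum_iv_i^2a_i+\sum_iv_i^2\xi_i\eta_i .$$

By Lemma 3, the last sum is at least $-\alpha\theta\|v^+\|^2-\alpha(\theta+\theta^2)n$. Furthermore,

$$v_i^2a_i=\alpha\,(v_i^{1-q}-v_i^{1+p})\ge\alpha\,(\min\{v_i,1\}-v_i^2).$$

Since $v_u\ge0.45$ and $\theta+\theta^2\le9/64$, it follows that

$$\Gamma^+\ge(1-\alpha)\Gamma+\alpha\,(0.99\cdot0.45-9/64)\ge1/4 .$$

This proves the first statement.

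If $1/64\le\nu\le1/32$, then (13) gives $u<1/10$. Hence $u'\ge2\nu\ge1/32$, and the bound on $J$ follows from (14). ∎

Define the *error* of gate $j$ by $D_j=3(g_jg_j'+h_jh_j')/J$.

**Lemma 7.** *If $0\le t\le1/64$, then $g_j'+h_j'\ge J/3$ and*

$$0\le g_j-[f_j]_+=h_j-[-f_j]_+\le D_j .$$

*Proof.* Positivity of $g'$ and $h'$, with (11) and (14), gives $\|y\|_\infty\le2J+\|y\|_\infty/4$. So $\|y\|_\infty\le8J/3$.

Adding the first two equations in (14) yields $g_j'+h_j'\ge5J/3-4J/3$. Both differences in the statement equal $\min\{g_j,h_j\}$, and this is at most $(g_jg_j'+h_jh_j')/(g_j'+h_j')$. ∎

We will prove the following statements for $1\le k\le K$.

> $(\mathrm I_k)$ At all points of the trajectory with $0\le t\le\tau_{k-1}$, both complementary pairs of every gate $j\ge k$ satisfy $z\le\Lambda\tau_{k-2}$.

Statements $(\mathrm I_1)$ and $(\mathrm I_2)$ hold because $z\le4$.

Suppose that $(\mathrm I_1),\dots,(\mathrm I_k)$ hold. A complementary product is at most $z^{1+4\delta}$. So Lemma 6 and (9) give, for every gate $i$,

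$$D_i=\mathcal O\!\left(\beta^4\,\tau_{(i\wedge k)+1}^{1+3\delta}\right)\qquad(0\le t\le\tau_{k-1}). \tag{15}$$

### 4.4. Zeros of the ideal inputs

The *ideal inputs* $\bar f_i(t)$ are obtained from (10) by deleting the terms containing $\omega$ and substituting $g_j=[\bar f_j]_+$, $h_j=[-\bar f_j]_+$. By (11) they are 1-Lipschitz in $t$.

We group the gates by setting $\mathcal C_j=\{j\}$ for $j\le K$ and $\mathcal C_{K+1}=\{K+1,\dots,N\}$. The next lemma says that, shortly before $t$ reaches $\tau_k$, the inputs of each later group run linearly to zero. The side from which they approach zero alternates with $k$.

**Lemma 8.** *Let $1\le k\le K-1$ and $k<j\le K+1$. There is $t^*\in[\frac54\tau_k,2\tau_k]$ such that, for $0\le U\le\beta^2\tau_k$:*

(i) *if $i\notin\mathcal C_j$, then $|\bar f_i(t^*)|\ge\beta\tau_{i\wedge k}/10$ and $\bar f_i(t^*+U)=(1+\mathcal O(\beta))\bar f_i(t^*)$;*

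(ii) *if $i\in\mathcal C_j$, then $\bar f_i(t^*+U)=(-1)^{j-k}\lambda_iU$, where $\lambda_i\ge\beta/2$ does not depend on $U$.*

*Proof.* Put $F_0=0$ and

$$F_i=t-\tau_i-2[F_{i-1}]_+\quad(1\le i\le K),\qquad F_{K+1}=[F_{K-1}]_+-[F_K]_+ .$$

Then $\bar f_i=16^{-i}F_i$ for $i\le K$. Each $\bar f_{K+r}$ equals $\beta F_{K+1}$ times a factor that depends only on $r$ and on the sign of $F_{K+1}$. These factors start at $1$ and follow the recursion $\lambda\mapsto1\pm\lambda/16$, so they lie in $[1/2,2]$.

Let $t\in[\frac54\tau_k,2\tau_k]$. For $1\le i<k$ we have $F_i=t-\tau_i\le-\frac45\tau_i$. Hence $F_k=t-\tau_k$. For $i>k$ we have $0.9t\le t-\tau_i\le t$.

We locate the zero by running the recursion backwards. Put $w_j=0$ if $j\le K$, and put $w_K=(t-\tau_K)/3$ if $j=K+1$. Then define

$$w_{i-1}=(t-\tau_i-w_i)/2,\qquad i=j\wedge K,\dots,k+1 .$$

By induction, $t/5\le w_i\le t/2$ for $k\le i<j$. If $j=K+1$, then $w_{K-1}=w_K$.

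By the intermediate value theorem, $w_k(t^*)=t^*-\tau_k$ for some $t^*$ in the interval. At $t^*$ we then have $F_i=w_i$ for $k\le i\le j\wedge K$. In particular $F_j(t^*)=0$.

If $j\le K$, the values $F_{j+1},\dots,F_K$ at $t^*$ are alternately at least $0.9t^*$ and at most $-0.8t^*$. In this case one of $[F_{K-1}]_+$ and $[F_K]_+$ vanishes, and the other is at least $t^*/5$. In all cases, therefore,

$$|F_i(t^*)|\ge\tau_{i\wedge k}/5\qquad(1\le i\le K+1,\ i\ne j).$$

Together with the Lipschitz bound, this proves (i).

By (i), the functions $F_k,\dots,F_{j-1}$ remain positive for $0\le U\le\beta^2\tau_k$. So $F_k,\dots,F_{j\wedge K}$ are affine there, with slopes $\pi_k=1$ and $\pi_{i+1}=1-2\pi_i$. These satisfy $(-1)^{i-k}\pi_i\ge1$. For $j=K+1$, the slope $\pi_{K+1}=\pi_{K-1}-\pi_K$ satisfies the same inequality. This proves (ii). ∎

### 4.5. Loss of centrality

Fix $k,j,t^*$ as in Lemma 8, and write $U=t-t^*$. The *window* is the part of the trajectory where

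$$\beta^2\tau_k^{1+\delta}\le U\le\beta^2\tau_k .$$

In the window, $\tau_k<t<3\tau_k$ and no $\bar f_i$ changes sign. We call $g_i$ *active* if $\bar f_i>0$, and we call $h_i$ active otherwise.

**Lemma 9.** *Assume $(\mathrm I_1),\dots,(\mathrm I_k)$. In the window, the active variable of gate $i$ equals $(1+\mathcal O(\beta))|\bar f_i|$. Moreover, a step from $U$ to $(1-\vartheta)U$ inside the window has the following properties:*

(i) $\alpha=\mathcal O(\beta)$;

(ii) *the active variables of the gates in $\mathcal C_j$ have relative change $-\vartheta+\mathcal O(\beta)$;*

(iii) *every other complementary pair has a member with relative change $\mathcal O(\beta)$.*

*Proof.* For $i<k$ we have $t<\tau_i$, so $f_i<0$ by (10). Thus $g_i\le D_i$, whatever the errors of the earlier gates are. By (15),

$$|f_i-\bar f_i|=g_{i-1}/8=\mathcal O(\beta^4\tau_i^{1+\delta})\qquad(i<k).$$

The inputs with $i\ge k$ involve only $g_{k-1}$ and the gates with index at least $k$. The deleted terms have size at most $7\omega\tau_k\le7\beta^4\tau_k^{1+\delta}$. By Lemma 7 and (11), the number $E=\max_{i\ge k}|f_i-\bar f_i|$ satisfies

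$$E\le\tfrac14\Big(E+\max_{i\ge k-1}D_i\Big)+7\beta^4\tau_k^{1+\delta},$$

where $D_0=0$. Using (15) again, we obtain for every $i$

$$|f_i-\bar f_i|+D_i=\mathcal O\big(\beta^4\tau_{i\wedge k}^{1+\delta}\big)=\mathcal O(\beta)\,|\bar f_i|. \tag{16}$$

The last equality holds because $|\bar f_i|\ge\frac12\beta^3\tau_{i\wedge k}^{1+\delta}$ in the window, by Lemma 8.

The first statement now follows from Lemma 7. With Lemma 8 it gives (ii), and it gives (iii) for the pairs of the other active variables. Property (i) follows from $\alpha\theta\nu\le\beta^2$.

Consider next the pairs $(u,u')$. By (11), $|\bar f_i|\le1/768$. By (16) and Lemma 7, all gate variables are at most $1/768+\mathcal O(\beta)$, and they vary by $\mathcal O(\beta)$ over the window. So (13) shows that $u\ge1/32$ and that $u$ has relative change $\mathcal O(\beta)$. Lemmas 5 and 6 give $|a|\le5\alpha$ for these pairs. Hence $u'$ also has relative change $\mathcal O(\beta)$. By (14) and Lemma 6, so does $J$.

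It remains to treat the inactive variables. By (16) and the definition of $D_i$, the slack of each active variable is $\mathcal O(\beta J)$. Take the equations in (14) that belong to the active variables, divide them by $J$, and subtract their values at two points of the window. By (11), $y/J$ varies by $\mathcal O(\beta)$ in the maximum norm. So the slack of an inactive variable, divided by $J$, varies by $\mathcal O(\beta)$. This quotient is at least $1/3-\mathcal O(\beta)$ by Lemma 7. Hence that slack has relative change $\mathcal O(\beta)$. ∎

**Lemma 10.** *Assume $(\mathrm I_1),\dots,(\mathrm I_k)$. The complementary pair of each active variable of a gate in $\mathcal C_j$ satisfies $z\le\Lambda\tau_k$ whenever $0\le t\le\tau_k$.*

*Proof.* Call a step inside the window *short* if $\vartheta\le\vartheta_0$, and *long* otherwise. We show that there are many long steps, and then apply (8).

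*Step 1: consecutive short steps make little progress.* Consider a short step, and let $z_*=\min_iz_i$ at its start. By Lemma 9, every pair $i$ has a member whose relative change $r_i$ satisfies $|r_i|\le\gamma/8$. We have

$$R_i=1-r_i^2+a_i(1+r_i).$$

Since $\alpha<1$, condition (S2) gives a pair with $|a_i|\ge7\gamma/8$. As $a_i\ge-\alpha$, this $a_i$ is positive. Lemma 5 gives $z_*\le2\alpha/\gamma$, which is $\mathcal O(\beta)$. We apply Lemma 5 also to a pair attaining $z_*$ and use $a_i\le2$. This yields

$$\alpha/4\le z_*\le2\alpha/\gamma. \tag{17}$$

If $z_i\le2z_*$, then $a_i\ge\gamma/8$, so $R_i\ge1+\gamma/10$ and $z_i^+\ge(1+\gamma/40)z_i$. If $z_i>2z_*$, then $R_i\ge3/4$ and $z_i^+\ge\frac32z_*$. Thus a short step multiplies $z_*$ by at least $1+\gamma/40$.

By (17), the sum of the $\alpha$'s over consecutive short steps is at most $328\gamma^{-2}$ times the last one. A step decreases $U$ by $\alpha\theta\nu$, where $1/64\le\nu\le1/32$. So a sequence of short steps starting at $U_0$ decreases $U$ by at most

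$$656\gamma^{-2}\vartheta_0U_0<U_0/2. \tag{18}$$

*Step 2: each interval $[\gamma^2U/32,\,U]$ in the window contains a long step.* No step contains two window points $U'$ and $\gamma U'/4$. Otherwise, by Lemmas 8 and 9, an active variable would fall below $\gamma$ times its earlier value, contrary to (S1).

Hence there is an iterate with $U_0\in[\gamma U/4,U]$. For the same reason, all steps from this iterate to the first iterate below $U_0/2$ lie in $[\gamma^2U/32,U]$. By (18), one of them is long.

*Step 3: accumulation.* By Step 2, the window contains at least

$$\left\lfloor\frac{\delta\log(1/\tau_k)}{\log(32/\gamma^2)}\right\rfloor$$

long steps. In each of them, the active variables of $\mathcal C_j$ have $|\xi_i|\ge\vartheta_0/2$. By the definition of $\kappa$, the product of the factors $1-\xi_i^2/2$ over these steps is at most $2\tau_k^{\kappa\delta}$.

We iterate (8) from the first iterate in the window to any point with $0\le t\le\tau_k$. At the start $z\le\Lambda\tau_{k-2}$, by $(\mathrm I_k)$. The step lengths involved sum to at most $192\tau_k/\theta$. Therefore

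$$z\le2\tau_k^{\kappa\delta}\Lambda\tau_{k-2}+576\tau_k/\theta\le\Lambda\tau_k,$$

by (9) and the choice of $\Lambda$. ∎

**Corollary 11.** *The statements $(\mathrm I_1),\dots,(\mathrm I_K)$ all hold.*

*Proof.* Assume $(\mathrm I_1),\dots,(\mathrm I_{k+1})$, where $1\le k\le K-2$. Every gate $i\ge k+2$ belongs to some $\mathcal C_j$ with $j\ge k+2$. Apply Lemma 10 to $(k,j)$ and to $(k+1,j)$. By Lemma 8(ii), $g_i$ is active in one of the two windows and $h_i$ in the other. So both pairs satisfy $z\le\Lambda\tau_k$ for $0\le t\le\tau_{k+1}$. This is $(\mathrm I_{k+2})$. ∎

## 5. Iteration Bounds

**Theorem 12.** *Let $0\le p\le1$, $1\le q\le3$, $0<\theta\le1/8$ and $0<\gamma\le1/2$. Assume (2), and let $0<\varepsilon\le n\zeta^2$. For any admissible step lengths, Algorithm 1 stops after*

$$\mathcal O\!\left(\frac n{\gamma^5\theta}\,\log\frac{\max\{4n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}\varepsilon\right)$$

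*iterations. The implied constant is absolute.*

*Proof.* Denote the logarithm by $L$, so that $L\ge1$. The residuals are $\nu r_b^0$ and $\nu r_c^0$, and $x^Ts\le4n\nu\zeta^2$ by Lemma 2. So a step is taken only when $\nu\ge\exp(-L)$. Since $\nu\le\exp(-\theta\sum\alpha)$, any finite initial sequence of steps satisfies

$$\textstyle\sum\alpha\le1+L/\theta .$$

We sum (7) over all coordinates and over these steps. The sum $\sum_i\varphi(v_i)$ is initially at most $n$ and stays nonnegative. By Lemmas 2 and 3, $0\le\ell\le5n$. Thus (6) gives

$$\frac1{24}\sum_{\text{steps}}\ \sum_{i=1}^n\max\{|\xi_i|,|\eta_i|\}\ \le\ n+\frac{5\theta n}2+\left(\frac C{\gamma^4}+\frac{\theta^2}2\right)n\sum\alpha .$$

By (S2), each step with $\alpha<1$ contributes at least $\gamma/24$ to the left side. The number of steps with $\alpha=1$ is at most $\sum\alpha$. The bound follows. ∎

**Theorem 13.** *Fix $0<p\le1$, $1-p\le q<1$, $0<\theta\le1/8$ and $0<\gamma\le1/2$. There is a constant $c_0>0$ such that, for all sufficiently large $K$, the problem $\mathrm{LO}_K$ has the following properties.*

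(i) *Its data are rational, with encoding length polynomial in $n$.*

(ii) *It satisfies (2) with $\zeta=1$, and $\|r_b^0\|,\|r_c^0\|\le n$.*

(iii) *For any admissible step lengths, Algorithm 1 with $\zeta=1$ and $\varepsilon\le1$ takes at least $2^{n^{c_0}}$ steps from iterates with $\nu\ge1/64$.*

*Proof.* The constraint matrix has $\mathcal O(n)$ nonzero entries, and every number in (12) has $\mathcal O(M)$ bits. This gives (i). Condition (2) was verified in Section 4.2. Also $\|r_c^0\|=\sqrt n$ and $\|r_b^0\|\le2+\sqrt N$. This gives (ii).

For (iii), consider the trajectory on $0\le t\le\tau_K$. By Corollary 11 and (15),

$$D_i=\mathcal O\big(\beta^4\tau_K^{1+3\delta}\big)\qquad(i\ge K-1).$$

Here $f_{K-1},f_K\le0$, so Lemma 7 gives the same bound for $|S|$. It also gives $0\le g_i+h_i-|f_i|\le2D_i$.

Let $T(w)=2|w|-1$, and let $T^r$ denote its $r$th iterate. In the last line of (10), an error in $f_{K+r-1}$ is multiplied by at most $1/16$. Hence, uniformly in $1\le r\le M$,

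$$f_{K+r}=32^{1-r}\omega\tau_K\,T^{r-1}\!\left(\frac{2t}{\tau_K}-1\right)+\mathcal O\big(\beta^4\tau_K^{1+3\delta}\big).$$

The definitions of $M$ and $\omega$ give $32^{1-M}\omega\tau_K\ge\tau_K^{1+3\delta}$. So for $r=M$ the amplitude exceeds the error term.

The function $T^{M-1}$ takes the values $1$ and $-1$ alternately at $2^{M-1}+1$ points of $[-1,1]$. Therefore $f_N=g_N-h_N$ alternates strictly in sign at $2^{M-1}+1$ points of this part of the trajectory. Since $g_N-h_N$ is affine along each step, at least $2^{M-1}$ steps are needed.

Finally, $n=2^{\mathcal O(K)}$ and $M=\Theta(\sigma^K)$. Hence $M-1\ge n^{c_0}$ for some $c_0>0$ and all large $K$. ∎

**Corollary 14.** *Fix $\theta\in(0,1/8]$, $\gamma\in(0,1/2]$ and a kernel from (1). Under assumption (2), Algorithm 1 has an iteration bound polynomial in $n$, the encoding length and the logarithm in Theorem 12 if and only if $\psi(t)\to\infty$ as $t\downarrow0$. In the class $p+q=1$, this happens only for $p=0$.*

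*Proof.* Combine Theorems 12 and 13, with $\varepsilon=1$ in the latter. ∎

The kernel with the best overall performance in the experiments of [5] is $\psi(t)=(t-1)^2/2$, for which $p=1$ and $q=0$. For this kernel the lower bound does not need the restriction on doubling.

**Corollary 15.** *Let $p=1$, $q=0$, $0<\theta\le1/8$ and $0<\chi<1$. Construct $\mathrm{LO}_K$ with $\gamma=\min\{\chi,1-\chi\}$. Then Theorem 13(iii) also holds for the rule $\alpha=\min\{1,\chi\alpha_{\max}\}$.*

*Proof.* The rule satisfies (S2) and the lower inequalities in (S1). The upper inequalities entered the proof of Theorem 13 in three places.

In Lemma 2 they were used for $v\le0.9$. In this case (5) now gives $v\sqrt R\le1$.

In Lemma 5 they gave $\xi_i\le1$. So (8) still holds when $\xi_i\le1$, which covers the active variables of $\mathcal C_j$ in long steps. In all other steps only $z_i^+\le z_i+3\alpha$ was needed. This follows from (5) and Lemma 2, since now $z=v$.

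In Lemma 10 they were used to analyze short steps. Such steps no longer occur. Indeed, a step with $\alpha<1$ has a relative change equal to $-\chi\le-\gamma$. If the step were short, the corresponding pair would have $a_i\le-7\gamma/8<-\alpha$, contrary to Lemma 5. ∎

## 6. Concluding Remarks

With small updates and centering steps, the kernels of [5] share one iteration bound. With a constant update and a two-sided ratio test, the behavior of the kernel at zero determines whether a polynomial bound exists. Within the class (1), a barrier term replaces every explicit test of centrality. Without a barrier term, a loss of centrality can cause further losses until the method must trace an exponentially long parametric path.

The lower bound is asymptotic. The exponent $c_0$ is small, the problems are large, and we report no numerical experiments. The result therefore says nothing about the ranking of these kernels on typical problems.

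Several questions remain open. We do not know whether $2^{n^{c_0}}$ can be replaced by $2^{\Omega(n)}$, or whether Theorem 12 holds without the restriction on doubling. We have not treated $q>3$, separate primal and dual step lengths, or semidefinite optimization.
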